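# Convex Optimization with Nested Evolving Feasible Sets against Dynamic Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Convex Optimization with Nested Evolving Feasible Sets* (CONES), an online algorithm minimizes a fixed convex loss $f$ over shrinking convex sets $S_1\supseteq\cdots\supseteq S_T$ and pays for its movement. Earlier work compares it with a benchmark that never moves. We let the benchmark travel a distance $P$, and determine the least movement cost compatible with regret $R$, for every $P$ and every $R$ from constant to linear. The bounds are tight up to constant factors in each fixed dimension $d\ge2$. With the diameter and the Lipschitz constant normalized to one and $P\ge1$, the answer is $\Theta(\min\{N,\,N^{1/3}P^{2/3}\})$, where $N=T/R$ for convex $f$ and $N=\sqrt{T/R}$ for strongly convex $f$. Thus constant regret against a benchmark that moves one diameter in total costs $\Theta(T^{1/3})$ and $\Theta(T^{1/6})$ movement, respectively. For convex $f$, we also find the optimal movement cost of any family of regret guarantees required for all path lengths at once.

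## 1 Introduction

Consider a convex program $\min_{x\in S}f(x)$ whose constraints arrive over time. Solving it afresh after every arrival keeps the loss small, but the solution may travel a long way. Krishna, Balasundaram and Vaze [1] formalized this tension as CONES. A convex function $f:\mathcal X\to\mathbb R$ is known in advance. In round $t$, a convex set $S_t\subseteq S_{t-1}$ is revealed, and an online algorithm $\mathcal A$ picks $x_t\in S_t$. Its loss function cost and movement cost are
$$C_{\mathcal A}(T)=\sum_{t=1}^Tf(x_t),\qquad M_{\mathcal A}(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|,$$
where $x_0\in\mathcal X$ is given.

The benchmark in [1], and in the follow-up [2], is one point of the final set $S_T$. It obeys every constraint from the first round, long before the algorithm has to. Both papers spend this handicap to save movement. Removing it, by allowing a *dynamic* benchmark, was left open in [1].

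We measure the strength of a dynamic benchmark by its path length. For $P\ge0$, let
$$C_{\mathsf{OPT}}(T,P)=\min\Big\{\sum_{t=1}^Tf(y_t):\ y_t\in S_t,\ \sum_{t=2}^T\|y_t-y_{t-1}\|\le P\Big\},\tag{1}$$
and let $\mathrm{Regret}_{\mathcal A}(T,P)=C_{\mathcal A}(T)-C_{\mathsf{OPT}}(T,P)$. For $P=0$ this is the static regret of [1]. For large $P$ the benchmark solves every round exactly.

Let $M^\star(P,R)$ be the least worst-case movement cost of an algorithm that has $\mathrm{Regret}_{\mathcal A}(T,P)\le R$ on every input. Our goal is to determine $M^\star(P,R)$.

**Remark 1.** Our algorithms are deterministic and know $T$. Our lower bounds also hold for randomized algorithms against oblivious inputs, with both costs taken in expectation.

### 1.1 Related Work

**CONES.** For smooth and strongly convex $f$, the Frugal algorithm of [1] has non-positive static regret and $O(\log T)$ movement cost. Sarkar and Chakrabartty [2] improved this to the optimal $\Theta(\sqrt{\log T})$, without smoothness. Two algorithms of [1] apply to (1) for every $P$. The greedy algorithm moves $O(\sqrt T)$ when $f$ is strongly convex, and Level Set Projection (LSP) moves $O(T/R)$ when $f$ is convex. Neither benefits from a bound on $P$.

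**Convex body chasing.** CONES with $f\equiv0$ is the nested case of convex body chasing [3]. There the Steiner point moves at most $d$ times the diameter [4], and the optimal competitive ratio is $\Theta(\sqrt d)$ [5]. For the sum of loss and movement, $O(d)$-competitive algorithms are known [6, 7]. A competitive ratio for the sum does not give the separate additive guarantees sought here. Our basic algorithm is, however, built on Sellke's functional Steiner point [6].

**Dynamic regret with movement cost.** Path-length benchmarks are due to Zinkevich [8]. For arbitrary convex losses, the optimal sum of dynamic regret and movement is $\Theta(\sqrt{(1+P)T})$, even if each loss is seen before acting [9]. Movement budgets without this lookahead are studied in [10, 11], and budgets on the variation of the losses in [12]. We borrow from optimistic online learning [13, 14] the idea of predicting that the present will persist, and from [15] the view of a perturbed leader as the gradient of a smoothed potential.

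### 1.2 Our Contributions

Here the diameter and the Lipschitz constant are one, $n=T/R$, and $d\ge2$ is fixed. Our upper and lower bounds differ by a factor $O(d)$.

1. When $f$ is **strongly convex**, we show that
$$M^\star(P,R)=\Theta\Big(\sqrt{\log n}+\min\big\{\sqrt n,\ n^{1/6}\min(P,P^{2/3})\big\}\Big).$$
The case $P=0$ is the rate of [2].

2. When $f$ is **convex**, we show that
$$M^\star(P,R)=\Theta\Big(\log n+\min\big\{n,\ n^{1/3}\max(P^{1/3},P^{2/3})\big\}\Big).$$
For constant $P>0$ and constant $R$, this replaces the $O(T)$ bound of LSP by the optimal $\Theta(T^{1/3})$. The endpoint $P=0$ covers the static convex problem raised in [1].

3. For convex $f$, we characterize the movement needed to compete with **all path lengths simultaneously**. Not knowing $P$ provably costs a logarithmic factor.

4. For the **sum** of regret and movement cost, we obtain the optimal rate $\Theta(\sqrt P\,T^{1/4})$ for $1\le P\le\sqrt T$. The upper bound extends to losses that vary with time.

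## 2 Assumptions and Notations

**Assumption 1 (Convexity).** The set $S_0=\mathcal X\subset\mathbb R^d$ has Euclidean diameter at most $D$, and every $S_t$ is nonempty, compact and convex. The function $f$ is $\mu$-strongly convex, where $\mu=0$ means convex and $1/0=\infty$.

**Assumption 2 (Lipschitzness).** The Lipschitz constant of $f$ on $\mathcal X$ is at most $G$.

We write $v_t=\min_{S_t}f$, and $x_t^\star$ for a minimizer. We put
$$n=\frac{GDT}{R},\qquad p=\frac PD,\qquad \omega(u)=\min\{D,\sqrt{8u/\mu}\},$$
and assume $2\le n\le T$, that is, $GD\le R\le GDT/2$.

Two standard facts are used throughout. First, if $x^\star$ minimizes a $\mu$-strongly convex $F$ over a convex set, then on that set
$$F(x)\ge F(x^\star)+\tfrac\mu2\|x-x^\star\|^2.\tag{2}$$
Second, the Steiner point of a compact convex set lies in the set, and moves at most $dD$ along any nested sequence in $\mathcal X$ [4].

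## 3 Basic Tradeoff with a Dynamic Benchmark

An informal example explains the exponent $1/3$. Let $f$ be the height of a point in a unit square, and let $S_t$ be the region above a floor. The floor is raised $q$ times, by about $1/q$ each time, and is tilted left or right at random. Each tilt lasts $T/q$ rounds, so being on its low side is worth about $T/q^2$.

A benchmark with constant $P$ can rise with the floor, on the side that is low more often. It wins about $\sqrt q$ more tilts than it loses. The algorithm gains about one tilt per unit of movement. So if it moves much less than $\sqrt q$, its regret is about $Tq^{-3/2}$. Setting this equal to $R$ gives movement $(T/R)^{1/3}$.

To match this bound in general, we need an algorithm that earns negative regret whenever it moves much. We describe it in a slightly wider setting. Let $K_0\supseteq K_1\supseteq\cdots\supseteq K_m$ be nonempty compact convex sets, and let $f_0\le f_1\le\cdots\le f_m$ be continuous and $\mu$-strongly convex on $K_0$. In CONES, every $f_t$ equals $f$.

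Fix a starting point $y_0=z\in K_0$ and a price $\lambda>0$ for movement. For $\theta\in\mathbb R^d$ and $s\in\mathbb R$, define
$$W_t(\theta,s)=\min_{y_i\in K_i,\ 1\le i\le t}\Big\{\sum_{i=1}^{t-1}f_i(y_i)+sf_t(y_t)+\lambda\sum_{i=1}^t\|y_i-y_{i-1}\|-\lambda\langle\theta,y_t-z\rangle\Big\}.\tag{3}$$
This is the offline cost if the current round lasts for time $s$ and the endpoint is pulled in direction $\theta$. For almost every $(\theta,s)$, all minimizing paths have the same endpoint, which we denote by $Y_t(\theta,s)$.

> **Algorithm 1: Forecast$(z,\lambda,\tau)$**
>
> Let $\theta,b,\xi$ be independent. Here $\theta$ has density $\rho(\theta)\propto(1-\|\theta\|^2)_+^3$, $b$ is uniform on $[0,1]$, and $\xi$ is exponential with mean $\tau$.
>
> In round $t$, observe $(K_t,f_t)$ and play $x_t=\mathbb E\,Y_t(\theta,b+\xi)$.

Without $\xi$, this is the functional Steiner point of [6] with a different density. The variable $\xi$ makes the algorithm act as if the current constraints will stay for about $\tau$ more rounds. Define its **surplus** as
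$$\Gamma=W_m(0,1)-\sum_{t=1}^mf_t(x_t).$$

**Theorem 1.** *Forecast plays $x_t\in K_t$ and has $\Gamma\ge0$. Let $H,\Lambda,\Delta,V,\delta$ satisfy $\Lambda>0$ and*
$$H\ge m,\quad \Lambda\ge\Gamma,\quad \Delta\ge\operatorname{diam}K_0,\quad V\ge\min_{K_m}f_m-\min_{K_0}f_0,\quad \delta\ge\min\Big\{\Delta,\sqrt{\tfrac{2\Lambda}{\mu H}}\Big\}.$$
*Then, with $x_0=z$,*
$$\sum_{t=1}^m\|x_t-x_{t-1}\|=O(d)\left(\sqrt{\frac{H\delta\Lambda}{\lambda\tau}}+\frac{\tau V}{\lambda}+\frac\Lambda\lambda+\Delta\right).$$

The proof is in Section 8. It splits the movement into two parts. Movement caused by new constraints is charged mainly to the rise $V$ of the optimal value. Movement caused by the passage of time is a mixed second derivative of a smoothed version of (3). Concavity bounds it by the two pure second derivatives. Because $\xi$ is exponential, the second derivative in time is at most $1/\tau$ times the rate at which surplus is earned.

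## 4 $f$ is Strongly Convex

A large surplus lets us afford a higher price $\lambda$, and hence less movement. Our main algorithm keeps this account, in the spirit of Frugal and LSP [1]. It is defined for all $\mu\ge0$.

Write $O_t=C_{\mathsf{OPT}}(t,P)$, and define the **budget**
$$B_t=R_t+O_t-C_{\mathcal A}(t),\qquad R_t=\tfrac R2\big(1+\sqrt{t/T}\big).$$
A **phase** that starts after round $r$ uses $B=B_r$, $\epsilon=B/r$, and
$$V=\min\{GD,\,2GP+\epsilon\},\quad \Delta=\omega(2GP+\epsilon),\quad \delta=\omega(\epsilon),\quad N=\frac{V\delta}{\epsilon},$$
$$Q=\min\{P+\delta,\,N+\Delta\},\qquad \lambda=\frac{B}{16Q},\qquad \tau=\frac{r\delta}{(QN^2)^{1/3}}.\tag{4}$$
Here $N$ is roughly the movement needed to stay $\epsilon$-optimal during the phase, and $Q$ is the path length that the phase must compete with.

> **Algorithm 2: Dynamic-Frugal**
>
> 1. Let $t_0=\lceil R/(2GD)\rceil$. Play the Steiner point of $S_t$ for $t<t_0$. Play $x^\star_{t_0}$ in round $t_0$, and set $r\gets t_0$.
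> 2. Compute (4). Let $z$ be the endpoint of a path attaining $O_r$. Start Forecast$(z,\lambda,\tau)$ on the sets $K_i=\{x\in S_{r+i}:f(x)\le v_r+V\}$.
> 3. For $t=r+1,\dots,T$:
>    - If $K_{t-r}\neq\emptyset$, let $\hat x_t$ be the action of Forecast, and let $\hat B_t$ be the budget that playing $\hat x_t$ would leave.
>    - If $K_{t-r}\ne\emptyset$, $\hat B_t<2B$ and $t<2r$, play $\hat x_t$.
>    - Otherwise **jump**: play $x_t^\star$, set $r\gets t$, and go to Step 2.

**Lemma 1.** *Dynamic-Frugal has $B_t>0$, and hence $\mathrm{Regret}(t,P)\le R$, for every $t\le T$.*

Lemma 1 is proved in Section 9.

### 4.1 Upper Bound on the Movement Cost of Dynamic-Frugal

**Theorem 2.** *For $\mu>0$, the movement cost of Dynamic-Frugal is*
$$O(dD)\Big(\sqrt{\log n}+\min\big\{\sqrt n,\ n^{1/6}\min(p,p^{2/3})\big\}\Big),$$
*where the hidden constant depends only on $\mu D/G$.*

The proof is in Section 10. Strong convexity helps because Forecast plays an average. When the averaged points are spread out, the slack in Jensen's inequality adds to the surplus.

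### 4.2 Lower Bound on the Movement Cost for Any Algorithm

**Theorem 3.** *For $d\ge2$ and $0<\mu\le G/D$,*
$$M^\star(P,R)=\Omega(D)\Big(\sqrt{\log n}+\min\big\{\sqrt n,\ n^{1/6}\min(p,p^{2/3})\big\}\Big).$$

The proof is in Section 11. The first term is due to [2]. For the second, we run the example of Section 3 in a strip so narrow that the curvature of $f$ costs the benchmark little.

## 5 $f$ is Convex

### 5.1 Competing with a Given Path Length

**Theorem 4.** *For $\mu=0$, the movement cost of Dynamic-Frugal is*
$$O(dD)\Big(\log n+\min\big\{n,\ n^{1/3}\max(p^{1/3},p^{2/3})\big\}\Big).$$

**Theorem 5.** *For $d\ge2$, and already for linear $f$,*
$$M^\star(P,R)=\Omega(D)\Big(\log n+\min\big\{n,\ n^{1/3}\max(p^{1/3},p^{2/3})\big\}\Big).$$

These are proved in Sections 10 and 11. They show that logarithmic movement is fragile: it is possible exactly when $p=O((\log n)^3/n)$. At the other extreme, the $O(n)$ bound of LSP is optimal only when $p=\Omega(n)$.

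### 5.2 Competing with All Path Lengths Simultaneously

Let $GD\le R_0\le R_1\le\cdots\le\infty$, and put $n_j=GDT/R_j$. An algorithm **meets the profile** $(R_j)$ if $\mathrm{Regret}(T,2^jD)\le R_j$ for all $j\ge0$ and all inputs. Define
$$\mathcal M=\Big(1+\sum_{j:\ n_j>2^j}4^jn_j\Big)^{1/3}.$$

**Theorem 6.** *For convex $f$, every profile is met by an algorithm with movement cost $O(dD\mathcal M)$. For $d\ge2$, every algorithm that meets it has worst-case movement cost $\Omega(D\mathcal M)$.*

The proof is in Section 12. As an example, take $R_j=4^jGDT/m^3$ with $2\le m\le T^{1/3}$. In fixed dimension, each of these guarantees alone costs $O(mD)$ movement. Together they cost $\Theta(mD(\log m)^{1/3})$.

## 6 Linear Combination of Loss Function Cost and Movement Cost

We now add the two costs, and also let the loss change. In round $t$, a convex $G$-Lipschitz $f_t$ is revealed together with $S_t$, and it replaces $f$ in $C_{\mathcal A}$ and in (1). We assume a known bound $\sum_{t\ge2}\max_{\mathcal X}|f_t-f_{t-1}|\le\mathcal V$. CONES is the case $\mathcal V=0$.

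**Theorem 7.** *Treat $G$ and $D$ as constants, and let $P\ge1$. There is an algorithm with*
$$\mathrm{Regret}_{\mathcal A}(T,P)+M_{\mathcal A}(T)=O\big(d\sqrt P\,((1+\mathcal V)T)^{1/4}\big).$$
*For $T\ge4$ and $P\le\sqrt T$, every algorithm has a planar CONES input with $G=D=\sqrt5$ on which this sum is $\Omega(\sqrt P\,T^{1/4})$.*

The proof is in Section 13. In fixed dimension, the upper bound improves on the $\sqrt{PT}$ rate of [9] whenever $\mathcal V=o(T)$.

## 7 Conclusion

We determined how regret, movement cost and benchmark path length trade off in CONES, for convex and for strongly convex losses. The logarithmic movement that suffices against a static benchmark becomes polynomial once the benchmark may move even slightly. Three questions remain. Our bounds leave a factor $O(d)$ open. Like the Steiner point, Forecast is defined by an exact expectation, and we have not analyzed a sampled implementation. Finally, we do not have an analogue of Theorem 6 for strongly convex losses.

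## 8 Proof of Theorem 1

In this section, $v_t=\min_{K_t}f_t$, which is non-decreasing in $t$. Subtracting a constant from all the losses changes neither the actions nor $\Gamma$, so we assume $v_0=0$. We set $W_0\equiv0$.

**Lemma 2.** *For every $\epsilon>0$ there are $y_t\in K_t$ with $f_t(y_t)\le v_t+\epsilon$ and*
$$\sum_{t=2}^m\|y_t-y_{t-1}\|\le\frac V\epsilon\min\{\Delta,\sqrt{2\epsilon/\mu}\}.$$

*Proof.* Group the rounds by the value of $\lfloor v_t/\epsilon\rfloor$. Throughout each group, play a minimizer for its last round. This point is feasible and $\epsilon$-optimal in the whole group. There are at most $V/\epsilon$ moves, each of length at most $\Delta$. By (2), their squared lengths sum to at most $2V/\mu$. Cauchy–Schwarz gives the second bound. ∎

**Lemma 3.** *If $\|\theta\|\le1$ and $s\ge0$, then $W_{t+1}(\theta,s)\ge W_t(\theta,s+1)$.*

*Proof.* For $t=0$, the left side is at least $sv_0=0$. For $t\ge1$, take a path attaining the left side. Replacing $f_{t+1}$ by $f_t$ does not increase its cost.

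If $f_t(y_{t+1})\le f_t(y_t)$, delete $y_t$. The result is feasible because $y_{t+1}\in K_t$, and it is no longer than before. Otherwise delete $y_{t+1}$, and use $\|y_{t+1}-y_t\|\ge\langle\theta,y_{t+1}-y_t\rangle$. In both cases we obtain a path for $W_t(\theta,s+1)$ of no greater cost. ∎

The function $W_t$ is a minimum of affine functions with bounded slopes. It is therefore concave, Lipschitz and differentiable almost everywhere. At a point of differentiability, every minimizing path satisfies
$$\nabla_\theta W_t=-\lambda(y_t-z),\qquad \partial_sW_t=f_t(y_t).\tag{5}$$
So $Y_t$ is well defined almost everywhere, and $x_t\in K_t$ by convexity.

Let $\zeta=\nabla\log\rho(\theta)=-6\theta/(1-\|\theta\|^2)$. By symmetry, $\mathbb E\zeta=0$. Since $\|\theta\|^2$ has the $\mathrm{Beta}(d/2,4)$ distribution,
$$\mathbb E\|\zeta\|^3\le36\big(\tfrac d2+1\big)\big(\tfrac d2+2\big)\big(\tfrac d2+3\big)\le(9d)^3.\tag{6}$$

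**Step A: The surplus.** For $\|\theta\|\le1$, define $U_t(\theta,b)=\mathbb E_\xi W_t(\theta,b+\xi)$ and
$$\ell_t(\theta)=W_t(\theta,1)-W_t(\theta,0),\qquad \hat\ell_t(\theta)=U_t(\theta,1)-U_t(\theta,0),$$
$$g(\theta)=W_m(\theta,1)-\sum_{t=1}^m\hat\ell_t(\theta).$$
As a function of $s$, $W_t$ is concave with slopes at least $v_t$. Hence $v_t\le\hat\ell_t\le\ell_t$. Lemma 3 with $s=0$ gives $\sum_t\ell_t\le W_m(\theta,1)$, so
$$g\ge\sum_t(\ell_t-\hat\ell_t)\ge0.\tag{7}$$

Let $\sigma_t^2=\mathbb E\|Y_t(\theta,b+\xi)-x_t\|^2$. By (5), $\mathbb Ef_t(Y_t(\theta,b+\xi))=\mathbb E\hat\ell_t$. Strong convexity then gives $f_t(x_t)\le\mathbb E\hat\ell_t-\frac\mu2\sigma_t^2$. Concavity and $\mathbb E\theta=0$ give $\mathbb EW_m(\theta,1)\le W_m(0,1)$. Therefore
$$\Gamma\ge\mathbb Eg+\frac\mu2\sum_t\sigma_t^2\ge0.$$
Using $\sigma_t\le\Delta$ and Cauchy–Schwarz, we conclude that
$$\mathbb Eg\le\Lambda,\qquad \sum_t\sigma_t\le\min\{H\Delta,\sqrt{2H\Lambda/\mu}\}\le H\delta.\tag{8}$$

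**Step B: Splitting the movement.** Let $X_t(b)=\mathbb E_{\theta,\xi}Y_t(\theta,b+\xi)$ and $X_0\equiv z$. By (5) and integration by parts in $\theta$,
$$X_t(b)=z+\lambda^{-1}\mathbb E_\theta[U_t(\theta,b)\,\zeta].\tag{9}$$
Step C shows that $X_t$ is continuously differentiable. Since $x_t=\int_0^1X_t(b)\,db$, the movement cost is at most $\int_0^1\sum_t\|X_t(b)-X_{t-1}(b)\|\,db$. This is at most
$$\sum_{t=1}^m\int_0^1\|X_t'(b)\|\,db+\sum_{t=1}^m\|X_t(0)-X_{t-1}(1)\|.\tag{10}$$

**Step C: Movement within rounds.** Fix $t$, and define the concave functions
$$\Phi(\alpha,s)=\int W_t(\theta,s)\rho(\theta-\alpha)\,d\theta,\qquad \Psi(\alpha,b)=\frac1\tau\int_b^\infty e^{-(s-b)/\tau}\,\Phi(\alpha,s)\,ds.$$
The density $\rho$ is $C^2$ with compact support. Thus $\nabla_\alpha\Phi$ and $\nabla^2_\alpha\Phi$ are bounded and continuous, and $\nabla_\alpha\Psi$ is $C^1$. Moreover,
$$\nabla_\alpha\Psi(\alpha,b)=-\lambda\int\mathbb E_\xi[Y_t(\theta,b+\xi)-z]\,\rho(\theta-\alpha)\,d\theta,\qquad \partial_b\Psi=\frac{\Psi-\Phi}{\tau}.$$
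In particular, $X_t(b)=z-\nabla_\alpha\Psi(0,b)/\lambda$ is $C^1$.

For all but countably many $b$, the concave function $\Phi$ has all its partial derivatives at $(0,b)$, and so is differentiable there. At these points $\Psi$ has a negative semidefinite Hessian, with blocks
$$\nabla^2_\alpha\Psi=\lambda\,\mathbb E_{\theta,\xi}[(Y_t-x_t)\zeta^\top],\qquad \partial_b\nabla_\alpha\Psi=-\lambda X_t'(b),\qquad \partial_b^2\Psi=\frac{\partial_b\Psi-\partial_s\Phi}{\tau}.$$
In the first block, $\mathbb E\zeta=0$ allowed us to replace $z$ by $x_t$. Semidefiniteness gives
$$\lambda^2\|X_t'(b)\|^2\le\|\nabla^2_\alpha\Psi\|_{\rm op}\,|\partial_b^2\Psi|.$$
Over $b\in[0,1]$, the first factor integrates to at most $9d\lambda\sigma_t$, by (6). The second integrates to $\mathbb E(\ell_t-\hat\ell_t)/\tau$. Applying Cauchy–Schwarz over $b$ and $t$, and then (7) and (8),
$$\sum_t\int_0^1\|X_t'(b)\|\,db\le3\sqrt{\frac{dH\delta\Lambda}{\lambda\tau}}.\tag{11}$$

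**Step D: Movement between rounds.** By Lemma 3, $J_t(\theta)=U_t(\theta,0)-U_{t-1}(\theta,1)$ is non-negative. By (9), the second sum in (10) is therefore at most $\lambda^{-1}\mathbb E[\|\zeta\|\sum_tJ_t]$.

Take a path attaining $W_m(\theta,1)$, and replace its endpoint by a minimizer of $f_m$ over $K_m$. This shows that $U_m(\theta,1)\le W_m(\theta,1)+\tau V+2\lambda\Delta$. Hence
$$\sum_tJ_t=U_m(\theta,1)-\sum_t\hat\ell_t\le g+\tau V+2\lambda\Delta.\tag{12}$$

It remains to bound $\mathbb E[\|\zeta\|g]$. Insert into (3) the path of Lemma 2 with $\epsilon=\Lambda/H$, and use $\hat\ell_t\ge v_t$. This gives
$$\sup_{\|\theta\|\le1}g\le\Lambda+2\lambda\Delta+2\lambda VH\delta/\Lambda.$$
Hölder's inequality with (6) gives $\mathbb E[\|\zeta\|g]\le9d\,(\mathbb Eg)^{2/3}(\sup g)^{1/3}$. By (8),
$$\frac{\mathbb E[\|\zeta\|g]}{\lambda}\le9d\left[\Big(\frac\Lambda\lambda\Big)^3+2\Big(\frac\Lambda\lambda\Big)^2\Delta+2\cdot\frac{H\delta\Lambda}{\lambda\tau}\cdot\frac{\tau V}{\lambda}\right]^{1/3}.$$
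Up to the factors of $2$, each term in the bracket is a product of three quantities appearing in the theorem's bound, with repetition. So the right side is $O(d)$ times the sum of those quantities. Combining this with (10), (11) and (12) completes the proof. ∎

## 9 Proof of Lemma 1

Consider a phase that starts after round $r$ with $B>0$. We have $O_r\le rv_r$, and $f$ varies by at most $GP$ along any benchmark path. Thus $f(z)\le v_r+\min\{GP,GD\}$, so $z\in K_0$. By (2), $\operatorname{diam}K_0\le\Delta$. Let $\Gamma_t\ge0$ be the surplus of Forecast over rounds $r+1,\dots,t$.

**Lemma 4.** *Let $t$ be a round of the phase. If $K_{t-r}=\emptyset$, then $B_t\ge2B$. Otherwise,*
$$\hat B_t\ge\min\{2B,\ B/2+\Gamma_t\}+R_t-R_r.$$

*Proof.* Let $y_1,\dots,y_t$ attain $O_t$, and recall that $t-r\le r$.

*Case 1: $f(y_i)>v_r+V$ for some $r<i\le t$.* This covers the case $K_{t-r}=\emptyset$. It forces $V<GD$, so $V=2GP+\epsilon$. Every point of the path has loss at least $v_r+V-GP$. Hence
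$$\sum_{i\le r}f(y_i)\ge O_r+r(V-GP).$$
In each round of the phase, an action of Forecast or a minimizer loses at most $GP$ more than the path does. So the budget rises by at least $r(V-2GP)+R_t-R_r=B+R_t-R_r$.

*Case 2: $y_i\in K_{i-r}$ for all $r<i\le t$.* Let $L=W_{t-r}(0,1)$. Then
$$\hat B_t=B+(R_t-R_r)+(O_t-O_r-L)+\Gamma_t,$$
so it suffices to show that $L\le O_t-O_r+B/2$.

Suppose first that $Q=N+\Delta$. Lemma 2 with accuracy $\epsilon/4$ gives
$$L\le\sum_{i=r+1}^tv_i+\frac{r\epsilon}4+\lambda(\Delta+4N)\le O_t-O_r+\frac B2.$$

Suppose next that $Q=P+\delta$, and let $e=(\|y_r-z\|-2P)_+$. In each of the first $r$ rounds, $y$ is at distance at least $e$ from the optimal path that defines $z$. The feasible paths in (1) form a convex set, so (2) gives
$$\sum_{i\le r}f(y_i)\ge O_r+\mu re^2/2.$$
Inserting $y_{r+1},\dots,y_t$ into (3), we get
$$L-(O_t-O_r)\le3\lambda P+\lambda e-\mu re^2/2.$$
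If $e\le\delta$, this is at most $3\lambda Q\le B/2$. If $e>\delta$, then $\delta<D$, so $\delta^2=8\epsilon/\mu$ and $\mu re/2\ge4B/\delta\ge\lambda$. The same bound follows. ∎

For $t\le t_0$, the regret is at most $(t_0-1)GD\le R/2$. Hence $B_t\ge\frac R2\sqrt{t/T}>0$. In later rounds, $B_t\ge\hat B_t$ whenever $\hat B_t$ is defined, since a jump plays a minimizer. Lemma 4 and induction over the phases give $B_t>0$ for all $t$. As $R_t\le R$, Lemma 1 follows. ∎

## 10 Proof of Theorems 2 and 4

By scaling, let $G=D=1$. Put $\bar p=\min\{p,1\}$. The first $t_0$ rounds cost $O(d)$ movement. A subscript $j$ refers to the $j$th phase.

**Step A: Counting phases.** By Lemma 4, every completed phase satisfies one of the following:

- it at least doubles the budget;
- it ends at $t=2r$, with $B_t\ge B/2+R_t-R_r$.

In the second case, $R_t-R_r\ge\frac R7\sqrt{t/T}$. By induction, every phase starts with
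$$\tfrac R7\sqrt{r/T}\le B\le R+r.\tag{13}$$
Since $t_0\ge R/2$, we have $\epsilon\le3$, and the second case occurs at most $\log_2(2n)$ times. Each occurrence at worst halves the budget. By (13), all starting budgets are within a factor polynomial in $n$ of each other. So there are $O(\log n)$ phases.

Put a phase in class $k$ if $2^kt_0\le r<2^{k+1}t_0$. Within a class, consecutive starting budgets at least double. By (13), the $i$th phase of class $k$, counted from $i=0$, has
$$\epsilon\ge\frac{2^i}{14n}\sqrt{\frac{T}{2^kt_0}}.$$
Summing two geometric series, for every fixed $\gamma>0$,
$$\sum_j\epsilon_j^{-\gamma}=O(n^\gamma).\tag{14}$$

We also have $B_r\le R+rv_r-\sum_{i\le r}v_i=R+\sum_{i<r}i(v_{i+1}-v_i)$. The starting budgets in a class sum to at most twice the largest one. Therefore
$$\sum_j\epsilon_j\le\sum_{k\ge0}\frac{2}{2^kt_0}\Big(R+\sum_{i<\min\{T,\,2^{k+1}t_0\}}i(v_{i+1}-v_i)\Big)\le8+8(v_T-v_1)\le16.\tag{15}$$

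**Step B: One phase.** Whenever $\hat x_t$ is played, $\hat B_t<2B$, so Lemma 4 gives $\Gamma_t\le2B$. Apply Theorem 1 up to the last such round, with $H=r$ and $\Lambda=2B$. By (4), Forecast moves
$$O(d)\big(Q^{2/3}N^{1/3}+Q+\Delta\big).$$
Passing from $x_r^\star$ to $z$ costs at most $\Delta$. By (2), the final jump costs at most $\Delta+\omega(\kappa)$, where $\kappa$ is the rise of $v_t$ during the phase.

Let $N'=2\bar p\delta/\epsilon$, so that $N\le N'+\delta\le N'+\Delta$. If $N\le2\Delta$, then $Q\le3\Delta$. Otherwise $Q\le2N$ and $N\le2N'$. In both cases, the movement cost of the phase is
$$O(d)\Big(\Delta+\omega(\kappa)+\min\big\{N',\ (p+\delta)^{2/3}(N')^{1/3}\big\}\Big).\tag{16}$$

**Step C: Convex $f$.** Here $\omega\equiv1$ and $N'=2\bar p/\epsilon$. Summing (16) with (14) gives
$$O(d)\Big(\log n+\min\big\{n,\ ((1+p)^2\bar p\,n)^{1/3}\big\}\Big).$$
Since $(1+p)^2\bar p\le4\max(p,p^2)$, Theorem 4 follows.

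**Step D: Strongly convex $f$.** Now $\delta=O(\sqrt\epsilon)$, $\Delta=O(\sqrt{\bar p}+\sqrt\epsilon)$ and $N'=O(\bar p/\sqrt\epsilon)$. As $\epsilon\le3$, we also have $\delta^{2/3}(N')^{1/3}=O(\bar p^{1/3})$. Thus (16) is
$$O(d)\Big(\sqrt\epsilon+\sqrt\kappa+\bar p^{1/3}+\min\big\{\epsilon^{-1/2},\ \epsilon^{-1/6}\min(p,p^{2/3})\big\}\Big).$$
Sum over the phases. By (15), $\sum_j\kappa_j\le1$ and Cauchy–Schwarz, the first two terms contribute $O(\sqrt{\log n})$. By (14), the last term contributes the order of the minimum in Theorem 2.

The third term contributes $O(\bar p^{1/3}\log n)$. This is $O(1)$ if $p\le n^{-1/12}$. Otherwise the minimum in Theorem 2 is at least $n^{1/12}$, and absorbs it. ∎

## 11 Proof of Theorems 3 and 5

By scaling, it suffices to consider
$$\mathcal X=[-1,1]\times[0,1],\qquad f(u,h)=h+\tfrac\mu2(u^2+h^2),\qquad \mu\in\{0,1\}.$$
Here $G=D=\sqrt5$ and $n=5T/R$. A movement cost of $\Omega(1)$ can always be forced by taking $S_1$ to be a point far from $x_0$.

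A **staircase** has a base height $h_0$, a width $w\le1$, an amplitude $a$, and positive integers $\ell,k,q$, with $h_0+2kqa\le1$. It consists of $kq$ blocks of $\ell$ rounds each. In block $i$, the feasible set is
$$\{(u,h)\in\mathcal X:\ |u|\le w,\ h\ge h_i+\chi_iau/w\},\qquad h_i=h_0+(2i-1)a,\tag{17}$$
where the $\chi_i$ are independent uniform signs. The floor of block $i$ lies between $h_i-a$ and $h_i+a$, so the sets are nested. Let $C_0=\ell\sum_{i=1}^{kq}f(0,h_i)$.

**Lemma 5.** *(i) An algorithm with expected movement $M$ during a staircase has expected loss at least $C_0-2a\ell M/w$ in it.*

*(ii) There is a feasible path, depending on the signs, with non-decreasing height, horizontal travel at most $2w(k-1)$, and expected loss at most*
$$C_0-0.45\,a\ell k\sqrt q+\mu kq\ell w^2/2.$$

*Proof.* Let $c_i=1+\mu h_i\in[1,2]$.

(i) By convexity, a feasible point in block $i$ has loss at least $f(0,h_i)+c_i\chi_iau/w$. The horizontal position just before the block is independent of $\chi_i$, so it contributes zero in expectation. During the block, $u$ differs from that position by at most the movement in the block. Summing over the blocks gives (i).

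(ii) Split the blocks into $k$ consecutive groups of $q$. In each group, stay on the floor at $u=\pm w$, with the sign opposite to that of $\sum c_i\chi_i$ over the group. The loss per round is exactly
$$f(0,h_i)+c_i\chi_iau/w+\tfrac\mu2(w^2+a^2).$$
Khintchine's inequality [16] states that $\mathbb E|\sum c_i\chi_i|\ge(\frac12\sum c_i^2)^{1/2}$, which is at least $\sqrt{q/2}$. The terms $\mu a^2/2$ sum to at most $a\ell/4$, since $2kqa\le1$. Finally, $2^{-1/2}-1/4>0.45$. ∎

**The polynomial terms.** Let $w=1$ if $\mu=0$, and $w=n^{-1/2}$ if $\mu=1$. Put $\eta=\min\{P/2,1\}$ and $\nu=\eta n/100$. If $\nu<1$, the claimed polynomial terms are $O(1)$. Otherwise, use one staircase with $h_0=0$ and
$$k=\min\Big\{\lfloor\nu\rfloor,\,1+\Big\lfloor\frac P{4w}\Big\rfloor\Big\},\quad q=\lfloor(\nu/k)^{2/3}\rfloor,\quad a=\frac{\eta}{2kq},\quad \ell=\Big\lfloor\frac T{kq}\Big\rfloor.$$
Since $kq\le\nu\le T$, we have $\ell\ge T/(2kq)$, and therefore
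$$a\ell k\sqrt q\ge\frac{\eta T}{4\nu}=5R.$$

In the remaining rounds, present the flat floor $h\ge\eta$, and let the path of Lemma 5 move vertically onto it. The path has length at most $2w(k-1)+\eta\le P$. Its terms $\mu w^2/2$ sum to at most $R/10$ over all $T$ rounds. Averaging the regret guarantee over the signs gives
$$1.1R\ge a\ell\big(0.45\,k\sqrt q-2M/w\big).$$
Hence
$$M\ge0.1\,wk\sqrt q=\Omega\Big(\min\big\{w\nu,\ (w+P)^{2/3}(w\nu)^{1/3}\big\}\Big).$$
Substituting the two values of $w$, and using $\nu\ge1$, gives the polynomial terms of Theorems 3 and 5.

**The logarithmic terms.** Regret at most $R$ against (1) implies static regret at most $R$. We may assume that $n$ is large.

Theorem 4.4 of [2] concerns $\frac12\|x\|^2$ on $[-1,1]\times[1,2]$. It states that expected static regret at most $R$ forces expected movement $\Omega(\sqrt{\log(T/(R+1))})$ when $T/(R+1)$ is large. Up to a translation and an additive constant, this is our instance with $\mu=1$. Theorem 3 follows.

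For $\mu=0$, we adapt the freezing argument of [1, 2]. Use $k$ blocks of the form (17), with $h_0=0$, $w=1$, $a=1/(2k)$ and $\chi_i=(-1)^i$. Let block $i$ last $\ell_i=10^i\lceil kR\rceil$ rounds. These blocks fit within $T$ rounds for some $k=\Omega(\log n)$.

Consider the input that stays frozen from block $i$ onwards. Its final optimal value is $(2i-2)a$, and the rounds after block $i$ add non-negative static regret. Writing $u_t$ for the algorithm's horizontal position,
$$R\ge a\sum_{t\in\text{block }i}\big(1+(-1)^i\,\mathbb Eu_t\big)-2a\sum_{j<i}(i-j)\ell_j.$$
We have $R\le a\ell_i/5$ and $2\sum_{j<i}(i-j)\ell_j\le\ell_i/4$. So some round of block $i$ has $(-1)^i\mathbb Eu_t\le-1/2$. The algorithm is online, so this holds for every $i$ on the input containing all $k$ blocks. Its expected movement there is at least $k-1$. ∎

## 12 Proof of Theorem 6

### 12.1 Upper Bound

We allow convex losses $f_0\le f_1\le\cdots\le f_T$, with $v_t=\min_{S_t}f_t$. The proof uses $GD$ only as an upper bound on $v_T-v_0$, and it does not use $R_0\ge GD$. Scale so that $D$ and this upper bound both equal one.

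**Step A: Smoothing the profile.** Let $J=\lceil\log_2\mathcal M\rceil+1$. If $n_j>2^j$, then $2^j<\mathcal M$. Hence $n_i\le2^{J-1}$ for all $i\ge J-1$. For $0\le j\le J$, put
$$\tilde n_j=\sum_{i=0}^J\max\{n_i,2^i\}\min\{8^{i-j},3^{i-j}\},\qquad \tilde R_j=\frac T{\tilde n_j},\qquad \lambda_j=\frac{\tilde R_j}{32\cdot2^j}.$$
Then $\tilde R_j\le\min\{R_j,2^{-j}T\}$ and $3\le\tilde R_{j+1}/\tilde R_j\le8$. Since $\sum_{k\in\mathbb Z}4^k\min\{8^{-k},3^{-k}\}=5$,
$$\sum_{j\le J}4^j\tilde n_j=O(\mathcal M^3),\qquad\text{and in particular}\qquad \tilde n_J=O(\mathcal M).\tag{18}$$

**Step B: The algorithm.** Run stages $0,1,\dots,J$ in order. Stage $j<J$ runs Forecast from the previous action, with price $\lambda_j$ and $\tau_j=\lambda_j\mathcal M$. It ends after the first round in which its surplus reaches $\tilde R_j$.

Stage $J$ is the Steiner point variant of LSP [1], with tolerance $\epsilon=1/(32\tilde n_J)$. It plays the Steiner point of $\{x\in S_t:f_t(x)\le L+\epsilon\}$. The level $L$ is set to $v_t$ at the start of the stage and whenever this set would be empty. The stage has $f_t(x_t)\le v_t+\epsilon$ and uses at most $1+1/\epsilon$ levels. By (18), it moves $O(d\mathcal M)$.

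**Step C: Regret.** Fix $i\le J$ and a benchmark of length at most $2^i$. By (3), the regret in stage $j<J$ is at most $\lambda_j(1+2^i)$ minus the surplus of that stage.

Let $k$ be the last stage reached. The prices grow by a factor of at least $3/2$, so $\sum_{j\le k}\lambda_j\le3\lambda_k$. The total regret is therefore at most
$$6\cdot2^i\lambda_k+\mathbf 1_{\{k=J\}}\tilde R_J/32-\mathbf 1_{\{k\ge1\}}\tilde R_{k-1}.$$
If $k\le i$, this is at most $7\tilde R_i/32\le R_i$. If $k>i$, it is at most $\tilde R_k/8-\tilde R_{k-1}\le0$.

For $i>J$, Lemma 2 gives a path of length at most $2^J$ with loss at most $\sum_tv_t+2^{-J}T$. So the regret against any benchmark is at most $\tilde R_J+2^{-J}T\le2^{1-J}T\le R_i$.

**Step D: Movement.** Suppose that stage $j<J$ lasts $T_j$ rounds, during which $v_t$ rises by $V_j$. Apply Theorem 1 with $\Lambda=\tilde R_j$ and $\delta=\Delta=1$ to all but its last round. The last round costs at most one. Thus the stage moves
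$$O(d)\left(\sqrt{\frac{T_j}{T}\cdot\frac{4^j\tilde n_j}{\mathcal M}}+\mathcal MV_j+2^j\right).$$
We have $\sum_jT_j\le T$, $\sum_jV_j\le1$ and $2^J\le4\mathcal M$. By Cauchy–Schwarz and (18), the total is $O(d\mathcal M)$. ∎

### 12.2 Lower Bound

We use the instance of Section 11 with $\mu=0$ and $w=1$, so that $R_j=5T/n_j$. We may assume $\mathcal M\ge2$. Let $c=1/100$ and $\mathcal J=\{j:n_j>2^j\}$.

If some $j\in\mathcal J$ has $2^j\ge c\mathcal M/4$, then Theorem 5 with $p=2^j$ gives movement $\Omega(2^j)=\Omega(\mathcal M)$. For $j=0$, the trivial bound suffices. So assume that $2^j<c\mathcal M/4$ for all $j\in\mathcal J$.

**Step A: Selecting scales.** Put $\phi_j=c\,2^jn_j/\mathcal M^2$. Then
$$\tfrac78c\mathcal M\le\sum_{j\in\mathcal J}2^j\phi_j\le c\mathcal M.$$
Discard the indices with $\phi_j<1$, which contribute at most $c\mathcal M/2$. For the others, let $e_j=\lfloor\log_2\phi_j\rfloor$ and $m_j=2^{j+e_j}$. Among indices with the same $e_j$, keep only the largest. Rounding and this last step each lose at most a factor of two. The retained indices therefore satisfy
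$$\tfrac3{32}c\mathcal M\le\sum_jm_j\le\mathcal M.\tag{19}$$

**Step B: The input.** Stack one staircase for each retained $j$, in order of decreasing $e_j$, with
$$k_j=2^j,\qquad q_j=4^{e_j},\qquad a_j=\frac{2^{-e_j}}{2\mathcal M},\qquad \ell_j=\Big\lfloor\frac{2^{-e_j}T}{\mathcal M}\Big\rfloor.$$
After the last staircase, present a flat floor. We have $\ell_j\ge1$, because $n_j\le T$ and $2^j\le\mathcal M$. Staircase $j$ uses height $m_j/\mathcal M$ and at most $Tm_j/\mathcal M$ rounds, so all of them fit by (19). With $\beta_j=a_j\ell_j$,
$$\frac{4^{-e_j}T}{4\mathcal M^2}\le\beta_j\le\frac{4^{-e_j}T}{2\mathcal M^2},\qquad \beta_jm_j\ge\frac{T}{4cn_j}=5R_j.$$

**Step C: Forcing movement.** Let $M_i$ be the expected movement during staircase $i$. Consider the input that switches to a flat floor right after staircase $j$. The algorithm behaves identically up to that time.

Let the benchmark follow the floor at $u=0$ in the earlier staircases, follow Lemma 5(ii) in staircase $j$, and then rise to the flat floor. It travels at most $2k_j-1$ horizontally and at most one vertically, so its length is at most $2^jD$. Lemma 5 gives
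$$R_j\ge0.45\,\beta_jm_j-2\sum_{i:\ e_i\ge e_j}\beta_iM_i.$$
Consequently,
$$m_j\le16\sum_{i:\ e_i\ge e_j}4^{e_j-e_i}M_i.$$
The $e_j$ are distinct, so summing over $j$ gives $\sum_jm_j\le22\sum_iM_i$. By (19), the expected movement on the full input is $\Omega(\mathcal M)$. ∎

## 13 Proof of Theorem 7

**Upper bound.** Add the constant $\sum_{i=2}^t\max_{\mathcal X}|f_i-f_{i-1}|$ to $f_t$, and set $f_0=f_1$. This does not change the regret. The new losses are non-decreasing in $t$, and their constrained minima rise by at most $GD+2\mathcal V$. So Section 12.1 applies, with $GD+2\mathcal V$ in place of $GD$.

Take $R_j=R$ up to the first $j$ with $2^jD\ge P$, and $R_j=\infty$ afterwards. The regret is at most $R$, and the movement cost is
$$O(d)\Big(1+\big(P^2(1+\mathcal V)T/R\big)^{1/3}\Big).$$
Choosing $R=\sqrt P\,((1+\mathcal V)T)^{1/4}$ gives the claim.

**Lower bound.** Use one staircase with $\mu=0$, $w=1$, $h_0=0$ and
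$$k=\Big\lfloor\frac{P+1}2\Big\rfloor,\qquad q=\Big\lceil\frac{\sqrt T}k\Big\rceil,\qquad a=\frac1{2kq},\qquad \ell=\Big\lfloor\frac T{kq}\Big\rfloor,$$
followed by a flat floor. The benchmark of Lemma 5 has length at most $2k-1\le P$. Since $\sqrt T\le kq\le2\sqrt T\le T$, we have $1/16\le a\ell\le1/2$. By Lemma 5, the expected sum of regret and movement cost is at least
$$0.45\,a\ell k\sqrt q+(1-2a\ell)M=\Omega\big(\sqrt P\,T^{1/4}\big).\qquad∎$$
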